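# A Short Proof for Fourier Approximation under Non-uniform Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Yamaguchi extended the Low Degree Learning Algorithm to every distribution under which the Gram matrix of the $K$ chosen characters has no eigenvalue below some $\mu>0$. We give a short proof of this theorem from Hoeffding's inequality, the Cauchy–Schwarz inequality and the Pythagorean theorem. It needs no matrix norm, no bound on an inverse matrix and no concentration inequality for matrices or vectors. It also lowers the factor $K^6\mu^{-4}$ in the number of examples to $K^2\mu^{-2}$, and the factor $K^3\mu^{-2}$ in the number of labels to $K\mu^{-1}$.

## 1 Introduction

In Valiant's *Probably Approximately Correct (PAC)* model [1], a learner sees examples $(x,f(x))$ of an unknown function $f:\{-1,+1\}^n\to\{-1,+1\}$, with $x$ drawn from an unknown distribution $D$. It must then predict $f$ on a fresh instance. Every real-valued $g$ satisfies

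$$\Pr_{x\sim D}[f(x)\ne \mathrm{sign}(g(x))]\le \mathop{\mathrm E}_{x\sim D}\left[(f(x)-g(x))^2\right],$$

so a good approximation in square error gives a good hypothesis. For uniform $D$, the *Low Degree Learning Algorithm* of Linial, Mansour and Nisan [2] looks for such an approximation by estimating Fourier coefficients.

Under other distributions the characters need not be orthogonal. Yamaguchi's algorithm GFAA [3] therefore also estimates the Gram matrix $Q$ of $K$ given characters, and solves a linear system with the estimate $\tilde Q$. The main theorem [3, Theorem 3.3] assumes that all eigenvalues of $Q$ are at least $\mu>0$. It states that, in polynomial time and with probability at least $1-\delta$, GFAA comes within $\epsilon$ of the least square error in the span of these characters, using

$$O\left(K^6\epsilon^{-1}\mu^{-4}\ln(K/\delta)\right)\text{ examples, of which }O\left(K^3\epsilon^{-1}\mu^{-2}\ln(K/\delta)\right)\text{ are labeled.}\tag{1}$$

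The earlier proofs of this and related results that we know work by controlling $\tilde Q^{-1}$. The proof in [3] has six claims, which involve eigenvalue perturbation, a matrix power series and a comparison of matrix norms. When all examples are labeled, GFAA is ordinary least squares, and (1) also follows from Hsu, Kakade and Zhang [4, Theorem 1]. Their bound on the total number of examples is linear in $K/\mu$, which is better than ours, but it rests on tail inequalities for random matrices and random vectors. Cohen, Davenport and Leviatan [5] give a short analysis of the expected error of a truncated estimator, in which a matrix Chernoff bound controls the inverse. The recent analysis of the uniform error by Maran and Szepesvári [6] also passes through the inverse.

In this paper we remove that step. Let $h$ be the difference between the output and the best approximation. The excess error equals $\|h\|_D^2$. Testing the algorithm's linear system against $h$ writes this number as a sum of two sampling errors, and these total at most $t\|h\|_D(\|h\|_D+2)$ for a small $t$. Solving this one scalar inequality proves the theorem for the same algorithm, under the same hypothesis, and with bounds smaller than (1).

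The ingredients are known, and our contribution is their combination. Passing from entrywise errors to a quadratic form through the $\ell_1$ norm is standard in the theory of the Lasso; see van de Geer and Bühlmann [7, Section 10.1]. The final step is a form of the classical residual argument for perturbed linear systems [8, Chapter 7], and is close to Strang's first lemma for finite elements [9, Section 4.1]. Ávila Pires and Szepesvári [10] use the same division into a probabilistic and a deterministic step for penalized estimators. Section 3.3 uses the argument of the Donoho–Stark uncertainty principle [11]. We assume no result from [2]–[11].

Section 2 fixes notation. Section 3 describes the algorithm, proves the theorem, and derives the conditions on $D$ given in [3].

## 2 Preliminaries

Let $D$ be a distribution on $\{-1,+1\}^n$, and let $x^{(1)},x^{(2)},\ldots$ be independent instances drawn from $D$.

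**Definition 2.1.** For real functions $g,h$ on $\{-1,+1\}^n$ and a positive integer $N$, put

$$\langle h,g\rangle_D:=\mathop{\mathrm E}_{x\sim D}[h(x)g(x)],\qquad \langle h,g\rangle_N:=\frac1N\sum_{j=1}^N h(x^{(j)})\,g(x^{(j)}).$$

We write $\|h\|_D:=\sqrt{\langle h,h\rangle_D}$ for the seminorm induced by $D$.

**Definition 2.2.** The *character* of a set $S\subseteq\{1,\ldots,n\}$ is $\chi_S(x):=\prod_{i\in S}x_i$.

The characters take values $\pm1$ and are orthonormal under the uniform distribution.

We use Hoeffding's inequality [12]: if $\bar X$ is the average of $N$ independent random variables with values in $[-1,1]$, then for every $s>0$,

$$\Pr\left[\,|\bar X-\mathrm E\bar X|>s\,\right]\le 2e^{-Ns^2/2}.\tag{2}$$

## 3 Analysis of the Generalized Fourier Approximation Algorithm (GFAA)

Fix a target $f:\{-1,+1\}^n\to\{-1,+1\}$ and a family $\mathcal S$ of $K$ subsets of $\{1,\ldots,n\}$. The indices $S,T$ range over $\mathcal S$. For $u\in\mathbf R^K$ write $Pu:=\sum_S u_S\chi_S$, and let $\mathcal P$ be the space of these functions. Define

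$$Q_{ST}:=\langle\chi_S,\chi_T\rangle_D,\qquad \alpha_S:=\langle\chi_S,f\rangle_D,$$

so that $\|Pu\|_D^2=u^{\mathrm T}Qu$.

### 3.1 Best approximation under a distribution $D$

**Lemma 3.1.** Suppose that $Q$ is invertible, and let $g^*:=P\beta^*$, where $Q\beta^*=\alpha$. Then for all $g,h\in\mathcal P$,

$$\langle h,g^*\rangle_D=\langle h,f\rangle_D,\tag{3}$$

$$\|f-g\|_D^2=\|f-g^*\|_D^2+\|g-g^*\|_D^2.\tag{4}$$

In particular, $g^*$ is the best approximation of $f$ in $\mathcal P$, and $\|g^*\|_D\le1$.

*Proof.* Row $S$ of $Q\beta^*=\alpha$ is (3) for $h=\chi_S$, and linearity gives (3) for all $h$. Thus $f-g^*$ is orthogonal to $\mathcal P$, and (4) is the Pythagorean theorem. Taking $g=0$ gives $\|g^*\|_D\le\|f\|_D=1$. □

### 3.2 Algorithm

We recall the algorithm of [3], with the number $M$ of labeled examples made explicit.

**Algorithm: GFAA**

**Input:** the family $\mathcal S$, instances $x^{(1)},\ldots,x^{(L)}$, and the labels $f(x^{(j)})$ of the first $M\le L$ of them

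**Output:** the coefficients $\tilde\beta$ of a function $\tilde g=P\tilde\beta$

1. Compute $\tilde Q_{ST}:=\langle\chi_S,\chi_T\rangle_L$ and $\tilde\alpha_S:=\langle\chi_S,f\rangle_M$ for all $S,T$.
2. Return a solution of $\tilde Q\tilde\beta=\tilde\alpha$, or $\mathbf 0$ if there is none.

By linearity, the system in step 2 is the sample version of (3):

$$\langle h,\tilde g\rangle_L=\langle h,f\rangle_M\qquad\text{for all }h\in\mathcal P.\tag{5}$$

We take $0<\delta<1$ and $0<\epsilon\le1$. A larger $\epsilon$ may be replaced by $1$.

**Theorem 3.2.** Suppose that every eigenvalue of $Q$ is at least $\mu>0$, and that

$$L\ge\frac{18K^2}{\epsilon\mu^2}\ln\frac{4K^2}{\delta},\qquad M\ge\frac{18K}{\epsilon\mu}\ln\frac{4K^2}{\delta}.\tag{6}$$

Then, with probability at least $1-\delta$, the output of GFAA satisfies

$$\|f-\tilde g\|_D^2\le\|f-g^*\|_D^2+\epsilon.\tag{7}$$

For the least integers $L,M$ satisfying (6), the running time is polynomial in $n$, $K$, $\epsilon^{-1}$, $\mu^{-1}$ and $\ln\delta^{-1}$.

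Since $\mu\le Q_{SS}=1$, this implies both bounds in (1), and so all of [3, Theorem 3.3].

The proof has two steps. We first show that the sample inner products in (5) are close to the true ones, and then compare (5) with (3) at $h=\tilde g-g^*$. Put $t:=\sqrt\epsilon/3\le 1/3$.

**Claim 1.** With probability at least $1-\delta$, the following hold simultaneously for all $g,h\in\mathcal P$:

$$|\langle h,g\rangle_L-\langle h,g\rangle_D|\le t\,\|h\|_D\|g\|_D,\qquad |\langle h,f\rangle_M-\langle h,f\rangle_D|\le t\,\|h\|_D.\tag{8}$$

*Proof.* Put $\kappa:=K/\mu$. Each entry of $\tilde Q$ or $\tilde\alpha$ is an average of independent $\pm1$ variables, and its mean is the corresponding entry of $Q$ or $\alpha$. By (2) and (6), each of the $K^2+K\le2K^2$ inequalities

$$|\tilde Q_{ST}-Q_{ST}|\le t/\kappa,\qquad |\tilde\alpha_S-\alpha_S|\le t/\sqrt\kappa$$

fails with probability at most $\delta/(2K^2)$. So all of them hold with probability at least $1-\delta$.

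Assume that they do, and expand $h=Pu$ and $g=Pv$. The two left sides in (8) are then at most

$$\frac t\kappa\sum_S|u_S|\sum_T|v_T|\qquad\text{and}\qquad\frac t{\sqrt\kappa}\sum_S|u_S|.$$

The Cauchy–Schwarz inequality and the eigenvalue hypothesis give

$$\sum_S|u_S|\le\sqrt{K\,u^{\mathrm T}u}\le\sqrt{\kappa\,u^{\mathrm T}Qu}=\sqrt\kappa\,\|h\|_D,$$

and likewise $\sum_T|v_T|\le\sqrt\kappa\,\|g\|_D$. This proves (8). □

**Claim 2.** If (8) holds for all $g,h\in\mathcal P$, then the system in step 2 has a solution, and (7) holds.

*Proof.* If $\tilde Qu=0$, then (8) with $g=h=Pu$ reads $u^{\mathrm T}Qu\le t\,u^{\mathrm T}Qu$, which forces $u=0$. Hence the square system is solvable, and $\tilde g$ satisfies (5).

Now let $h:=\tilde g-g^*$ and $r:=\|h\|_D$, so that $\|\tilde g\|_D\le r+1$. Applying (3), (5) and (8) in turn, we get

$$\begin{aligned}
r^2&=\langle h,\tilde g\rangle_D-\langle h,f\rangle_D\\
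&=\big(\langle h,\tilde g\rangle_D-\langle h,\tilde g\rangle_L\big)+\big(\langle h,f\rangle_M-\langle h,f\rangle_D\big)\\
&\le tr(r+1)+tr\;\le\; r^2/3+2tr.
\end{aligned}$$

Thus $r\le3t=\sqrt\epsilon$, and (4) gives (7). □

It remains to check the running time. Step 1 takes time polynomial in $n$, $K$ and $L$, and produces fractions whose numerators and denominators have absolute value at most $L$. Step 2 is exact Gaussian elimination over the rationals, which takes time polynomial in the bit length of the system [13]. This completes the proof of Theorem 3.2. □

### 3.3 Conditions on the Distribution

The eigenvalue hypothesis holds whenever few instances have small probability. For $\nu>0$, let $B:=\{x:2^nD(x)<\nu\}$.

**Theorem 3.3.** If $K|B|\le2^{n-1}$, then Theorem 3.2 applies with $\mu=\nu/2$.

This contains the other two theorems of [3]. If $\nu=2^n\min_xD(x)>0$, then $B$ is empty, which gives [3, Theorem 3.4]. If $K\le2^{o(n)}$ and $|B|\le2^{\eta n}$ for a fixed $\eta<1$, then $K|B|\le2^{n-1}$ for all large $n$, which gives the asymptotic statement [3, Theorem 3.6].

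Theorem 3.3 is immediate from the following bound.

**Lemma 3.4.** Every eigenvalue of $Q$ is at least $\nu\left(1-K|B|2^{-n}\right)$.

*Proof.* Let $u$ be a unit vector and $g:=Pu$. Orthonormality gives $2^{-n}\sum_xg(x)^2=1$, and the Cauchy–Schwarz inequality gives $g(x)^2\le K$ for every $x$. Therefore

$$u^{\mathrm T}Qu=\sum_xD(x)g(x)^2\ge\nu\,2^{-n}\sum_{x\notin B}g(x)^2\ge\nu\left(1-K|B|2^{-n}\right).\qquad\square$$

## 4 Conclusions

We proved Yamaguchi's theorem with one union bound and one scalar inequality. The eigenvalue hypothesis enters the error estimate only once, to bound the sum of the absolute coefficients of a function by its norm under $D$. Measuring every error in that norm avoids the repeated changes of norm in [3], which is why the exponents drop. For $\mu=1$, our number of labels is $O(K\epsilon^{-1}\ln(K/\delta))$, as in the usual analysis of the Low Degree Learning Algorithm. Like [3], we do not treat singular $Q$.
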